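\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Sharp In-Degree Thresholds For Learning Gaussian Networks From Discretized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous variables are often discretized so that a Bayesian network can be learned with a discrete scoring metric. Discretization does not preserve conditional independence, and one hopes that finer bins will repair this as the sample grows. In this paper, we show that whether they do is decided by the number of parents, and we find the exact limits. BIC on equal-width bins recovers every faithful Gaussian network with at most five parents per node. With six parents there is an open set of Gaussian networks on which every balanced discretization fails, even one chosen with knowledge of the data and of the true network. Balanced means only that each variable has a cut with a fixed fraction of the sample on either side. For equal-frequency bins the exact limit is three parents. Among networks without isolated nodes, it is also three for the minimum description length metric of Friedman and Goldszmidt, which optimizes the bins and the graph together. The consistency results also hold nonparametrically, for all faithful smooth positive densities on a cube.
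\end{abstract}

\section{Introduction}
A Bayesian network describes the conditional independences of a distribution by a directed acyclic graph (DAG). In score based learning, the graph is estimated by optimizing a scoring metric over DAGs. For discrete variables, several metrics are available \cite{cooper,heckerman,fnml}, and the BIC metric is known to recover the generating graph up to equivalence \cite{haughton,chickering}.

For continuous variables, one can assume a parametric family or cut each variable into bins. Alipourfard and Gao \cite{ag} take the first route and derive minimum description length (MDL) metrics for Gaussian networks. They motivate this choice by the damage that discretization may do. They also remark that the discrete MDL penalty is exponential in the number of parents, while the Gaussian penalty is linear. We show that these two observations are linked: the exponential penalty is what prevents a large sample from undoing the damage.

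The simplest discretization policies use bins of equal width or equal frequency. Friedman and Goldszmidt \cite{fg} proposed to choose the bins and the graph together by minimizing one description length, and Bayesian versions followed \cite{monti,chen}. Such policies have been compared empirically \cite{chen,nojavan}. To our knowledge, it has not been determined whether they recover the graph of a continuous distribution. The discrete theory does not apply, because the tables grow with the sample and the binned data do not follow the generating graph.

It is classical that conditioning on a binned variable leaves residual dependence \cite{cochran}; see \cite{ou} for recent work on causal functionals. The closest analysis to ours is that of Neykov et~al.\ \cite{neykov} for a single conditional independence test. There, as here, the error is a product of two small binning errors. A test can, however, be given its own bins, whereas a scoring metric uses the same bins for every graph. Nonparametric learning methods that do not commit to one discretization have been studied by Suzuki \cite{suzuki} and by Aragam \cite{aragam}, who proves consistency for Lipschitz densities.

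In this paper, we find the largest number of parents for which each policy is consistent. Table~\ref{tab} lists the results. Above each limit, the failure occurs on a fixed faithful network with probability tending to one.

\begin{table}[ht]
\centering
\caption{The largest in-degree at which all faithful Gaussian networks are recovered.}
\label{tab}
\medskip
\begin{tabular}{|l||c||c|}
\hline
Policy & In-degree & Theorems\\ \hline\hline
Equal frequency, best number of bins & 3 & \ref{t:pos}, \ref{t:neg}\\ \hline
Friedman--Goldszmidt (no isolated nodes) & 3 & \ref{t:fg}\\ \hline
Best balanced policy (attained by equal width) & 5 & \ref{t:pos}, \ref{t:neg}\\ \hline
\end{tabular}
\end{table}

The number five has a short informal explanation. With $n$ observations and $k$ bins per variable, a node with $d$ parents can pay for its table only if $k^{d+1}\ln n\ll n$. Binning the middle node of a chain creates conditional information of order $k^{-4}$ between its ends, so a false edge is rejected only if $nk^{-4}\ll k^3\ln n$. The two requirements are compatible when $d\le5$. The other two policies do worse because they leave wide bins in the tails. In particular, the bins that compress the data best are not the best bins for finding the graph.

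Sections 2 and 3 define the networks and the metrics. Section 4 bounds the information in binned data uniformly over discretizations. Section 5 treats policies applied before learning, and Section 6 treats the Friedman--Goldszmidt metric. Section 7 considers the K2, BDeu and fNML metrics, and a linear penalty that is consistent at every in-degree.

\section{Gaussian Networks}
We observe $n$ independent draws $x^1,\dots,x^n$ from a density $p$ on variables $x_1,\dots,x_m$, with marginals $p_i$. In a DAG $G$, the parent set of $x_i$ is $\pi_i$, and its \emph{family} is $\{x_i\}\cup\pi_i$. The in-degree of $G$ is $\max_i|\pi_i|$, and $|G|$ is its number of edges. We call $G$ an I-map if $p$ factorizes according to $G$. Two DAGs are equivalent if they have the same d-separations.

Throughout, $p$ is faithful to a DAG $G_0$: its conditional independences are exactly the d-separations of $G_0$. We consider two classes of networks.
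\begin{itemize}
\item In a \emph{Gaussian network}, $p$ is a nondegenerate normal density. We standardize the variables, write $\phi$ for their common marginal density, and let $\rho<1$ be the largest absolute correlation. Almost every choice of Gaussian parameters on a DAG is faithful \cite{sgs}.
\item In a \emph{smooth network}, $p$ is strictly positive and infinitely differentiable on $[0,1]^m$.
\end{itemize}
A network of either class is called \emph{regular}. The network is fixed and $n\to\infty$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on it. We write w.h.p.\ for ``with probability tending to one''. A metric \emph{recovers} $G_0$ if w.h.p.\ all its minimizers over all DAGs are equivalent to $G_0$.

\section{Scoring Metrics For Discretized Data}
A discretization $\Pi$ cuts the range of each $x_i$ into $k_i$ intervals, called bins. The label $x_i^*$ is the bin containing $x_i$. For a set $A$ of variables, $A^*$ is the vector of labels, and its values are called cells. We put $k_A=\prod_{x_i\in A}k_i$, $\sigma_A=\sum_{x_i\in A}k_i$ and $\sigma=\sum_ik_i$. The true and empirical laws of $A^*$ are $P_A$ and $\hat P_A$, and $\KL_A=\KL(\hat P_A\|P_A)$. Empirical mutual information and entropy are denoted by $\hat I$ and $\hat H$. Define
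\[
F(G,\Pi)=n\sum_i\hat I(x_i^*;\pi_i^*),\qquad
\dim(G,\Pi)=\sum_i(k_i-1)k_{\pi_i},\qquad
L_\lambda=-F+\lambda\dim .
\]
Up to a term independent of $G$, $L_\lambda$ is the penalized multinomial negative log-likelihood. The choice $\lambda=\frac12\ln n$ gives $L_{BIC}$. Adding an edge $a\to b$, where $b$ has parent set $S$, changes $L_\lambda$ by
\begin{equation}\label{edge}
\lambda(k_a-1)(k_b-1)k_S-n\hat I(a^*;b^*\mid S^*).
\end{equation}
Equivalent DAGs have the same $F$, $\dim$ and number of edges. We use Chickering's theorem \cite[Theorem 4]{chickering} in the following form: every I-map is reached from $G_0$ by single edge additions and moves between equivalent DAGs.

\emph{Equal-width} binning divides each sample range into $k$ equal pieces and extends the outer two. \emph{Equal-frequency} binning cuts at the sample quantiles of orders $j/k$. We call $\Pi$ \emph{$\theta$-balanced} if every variable has a cut with at least $\theta n$ observations on each side. For Gaussian data, equal-frequency bins with $k\ge2$ and equal-width bins with $k\ge\sqrt{\ln n}$ are w.h.p.\ $\frac1{20}$-balanced.

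The metric of Friedman and Goldszmidt \cite{fg} is, up to an additive constant,
\[
L_{FG}(G,\Pi)=L_{BIC}(G,\Pi)+|G|\ln m+\sum_i\Big[\ln k_i+(n-1)H\Big(\frac{k_i-1}{n-1}\Big)\Big],
\]
where $H$ is the binary entropy. It is minimized jointly over all DAGs and all discretizations without empty bins. It has no hyperparameters and depends on the data only through ranks. Each bracket is nonnegative and changes by $O(\ln n)$ when $k_i$ changes by one.

A \emph{leak} in a Gaussian network is a triple $(a,z,b)$ of distinct nodes such that $z$ is the only parent of $b$, $a$ is not a descendant of $b$, and $a$ is correlated with $z$. An example is $a\leftarrow z\to b$. In a leak, $a\perp b\mid z$, and the false edge $a\to b$ can be added without creating a cycle.

\section{Information in Discretized Data}
Since the bins depend on the data, we need bounds that hold for all discretizations at once. The \emph{grid} consists of the multiples of $n^{-3}$ that lie in $[-n,n]$ and in the interior of the support. W.h.p., the observations lie in $[-n+1,n-1]^m$, and distinct observations differ by more than $2n^{-3}$ in every coordinate. Each cut between observations can then be moved by at most $n^{-3}$ to the grid without changing how the sample is divided. Removing empty bins changes no $\hat I$. We therefore take all cuts on the grid, except in Lemma~\ref{l:crude} and for nonrandom discretizations.

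By the Vapnik--Chervonenkis inequality, w.h.p.
\begin{equation}\label{vc}
\sup_{\text{boxes }A}|\hat P(A)-P(A)|\le n^{-1/2}\ln n .
\end{equation}
Limits in our proofs are taken along arbitrary sequences of samples from such high-probability events, and of discretizations of those samples.

\subsection{Uniform Deviation Bounds}
Put
\[
\Lambda=\sum_{t=1}^n\ln\frac{p(x^t)}{\prod_ip_i(x_i^t)},\qquad
q_{G,\Pi}(x)=\prod_iP(x_i^*\mid\pi_i^*)\frac{p_i(x_i)}{P(x_i^*)},\qquad
h^2=\int(\sqrt p-\sqrt{q_{G,\Pi}})^2 .
\]
The density $q=q_{G,\Pi}$ factorizes according to $G$. The sum $\sum_iI(x_i;\pi_i)$ is at most $\E\Lambda/n$, with equality for $G_0$. W.h.p., $\Lambda=\E\Lambda+o(n)$. Expanding the logarithms in $F$ gives
\begin{equation}\label{ident}
F(G,\Pi)=\Lambda+\sum_t\ln\frac{q(x^t)}{p(x^t)}+n\sum_i\big(\KL_{\{x_i\}\cup\pi_i}-\KL_{x_i}-\KL_{\pi_i}\big).
\end{equation}
For nonrandom $\Pi$, Agrawal's inequality \cite{agrawal} gives $\E\exp(n\KL_A/2)\le2^{k_A-1}$. Hence
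\begin{equation}\label{agr}
\Pr\{n\KL_A>2k_A+2t\}\le e^{-t}.
\end{equation}

\begin{lemma}\label{l:dev}
In a regular network, w.h.p., for all $A$, $G$ and $\Pi$,
\begin{align}
n\KL_A&\le C(k_A+\sigma_A\ln n),\label{kl}\\
F(G,\Pi)&\le\Lambda-nh^2+C(\dim(G,\Pi)+\sigma\ln n).\label{fit}
\end{align}
\end{lemma}
\begin{proof}
There are at most $n^{5\sigma_A}$ grid discretizations of $A$ with given numbers of bins. A union bound in \eqref{agr} with $t=6\sigma_A\ln n$ gives \eqref{kl}.

Next, $\E\prod_t\sqrt{q(x^t)/p(x^t)}\le e^{-nh^2/2}$. Markov's inequality and the same union bound give $\sum_t\ln(q/p)(x^t)\le-nh^2+12\sigma\ln n$. We insert this in \eqref{ident}. A node with $k_i=1$ contributes zero to the last sum there. For every other node, $k_ik_{\pi_i}\le2(k_i-1)k_{\pi_i}$, so \eqref{kl} gives \eqref{fit}.
\end{proof}

An empirical mutual information, conditional or not, is the minimum of $\KL(\hat P\|Q)$ over the laws $Q$ that satisfy the corresponding independence. Let $D_{1+s}(P\|Q)=s^{-1}\ln\E_Q(dP/dQ)^{1+s}$ be the R\'enyi divergence, which cannot increase under discretization. The Donsker--Varadhan inequality, applied to $s\ln(dP/dQ)$, gives for $s>0$
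\begin{equation}\label{dv}
\KL(\hat P\|Q)\le D_{1+s}(P\|Q)+(1+1/s)\KL(\hat P\|P).
\end{equation}
The next bound is less precise than Lemma~\ref{l:dev}, but it has no term $\sigma\ln n$.

\begin{lemma}\label{l:crude}
Let $\lambda=\lambda_n\to\infty$. In a regular network, w.h.p., uniformly over $\Pi$ and disjoint sets $A,S$,
\[
n\hat I(A^*;S^*)\le nI(A;S)+o(n)+o(\lambda)\,k_Ak_S .
\]
\end{lemma}
\begin{proof}
Fix $M>1$. Divide each axis into $n$ intervals of probability $1/n$. The numbers $r_1,\dots,r_n$ of observations in them satisfy $\sum_j r_j^3\le6n$ w.h.p., since this sum has mean at most $5n$ and variance $O(n)$.

Let $\Pi'$ cut at both ends of every such interval that contains a cut of $\Pi$, and denote its labels by primes. Then $k_i'\le2k_i$, and $x_i'$ determines $x_i^*$ outside those intervals. Since $r\ln r\le M^2+r^3/M$,
\[
n\hat H(x_i^*\mid x_i')\le k_iM^2+6n/M .
\]
Summed over all possible $\Pi'$, the weights $M^{-\#\text{cuts}}$ total at most $e^{mn/M}$. We may thus apply \eqref{agr} to all $\Pi'$ on $A\cup S$ with $t=\#\text{cuts}\cdot\ln M+mn/M+\ln n$. By \eqref{dv}, w.h.p.
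\[
n\hat I(A';S')\le nD_{1+s}(p_{A\cup S}\|p_Ap_S)+(1+1/s)\big(C_Mk_Ak_S+3mn/M\big).
\]
Also $\hat I(A^*;S^*)\le\hat I(A';S')+\sum_{x_i\in A\cup S}\hat H(x_i^*\mid x_i')$. The R\'enyi divergence is finite for small $s$, so it tends to $I(A;S)$ as $s\to0$. Choosing $s$ and then $M$, we obtain for each $\varepsilon>0$ the bound $n(I(A;S)+\varepsilon)+C_\varepsilon k_Ak_S$. Now let $\varepsilon\to0$ sufficiently slowly.
\end{proof}

\begin{lemma}\label{l:h}
In a regular network the following hold for all $G$ and $\Pi$.
\begin{enumerate}
\item[(a)] If $G$ is not an I-map, then $h\ge c$.
\item[(b)] If $x_j$ is not isolated in $G_0$, then $k_j\ge c/h$. In the Gaussian case, its bins $B$ also satisfy $\sum_B|B\cap J|^2\le C_Jh$ for every bounded interval $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $\|p-q\|_1\le2h$.

(a) Some statement $A\perp A'\mid S$ implied by $G$ fails for $p$. It holds for $q$. The map $p\mapsto p_{A\cup S}\,p_{A'\cup S}/p_S$ is $3$-Lipschitz in $L^1$, so $q$ stays a positive distance from $p$.

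(b) Let $x_i$ be a neighbour of $x_j$. The two are dependent. So for some $s$, the function $\psi(z)=P(x_i>s\mid x_j=z)$ has $|\psi'|\ge c_J$ on some interval $J$. In the Gaussian case every bounded $J$ will do. The corresponding function $\psi_q$ under $q$ is constant on the bins of $x_j$. Hence
\[
|J|^2/k_j\le\sum_B|B\cap J|^2\le C_J\int p_j|\psi-\psi_q|\le2C_J\|p-q\|_1 .\qedhere
\]
\end{proof}

\subsection{An Upper Bound on Spurious Dependence}
The dependence created by binning is controlled by a fourth moment. In a Gaussian network, put $\Delta_j=\E(x_j-\E[x_j\mid x_j^*])^4$. In a smooth network, put $\Delta_j=\|p-T_jp\|_4^4$, where $T_j$ takes the Lebesgue average over each bin of the $j$th coordinate.

\begin{lemma}\label{l:upper}
In a regular network, w.h.p., for all $\Pi$ and whenever $a\perp b\mid S$,
\begin{equation}\label{spur}
n\hat I(a^*;b^*\mid S^*)\lesssim n\sum_{x_j\in S}\Delta_j+k_ak_bk_S+(k_a+k_b+\sigma_S)\ln n .
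\end{equation}
Consequently, suppose that $\min_i k_i\gtrsim K\to\infty$ and $n\max_j\Delta_j=o(K^3\ln n)$. Then every I-map not equivalent to $G_0$ has more edges and a larger $L_{BIC}(\cdot,\Pi)$ than $G_0$.
\end{lemma}
\begin{proof}
By \eqref{kl} and \eqref{dv}, it suffices to find a fixed $s>0$ and a law $Q$ of $(a,b,S^*)$ under which $a\perp b\mid S^*$ and $D_{1+s}(P\|Q)\lesssim\sum_{x_j\in S}\Delta_j$. We give $S^*$ its true law and define $Q$ on each cell $\omega$.

\emph{Gaussian case.} Given $\omega$, let $Q$ be the true conditional law of $(a,b)$ at the point $S=\E[S\mid\omega]$. This is a product law. In coordinates in which it is $N(0,I)$, the true law given $\omega$ is a mixture of the laws $N(\xi,I)$. Here $\xi$ is a fixed linear function of $S-\E[S\mid\omega]$, so $\E\xi=0$. Let $R$ be the likelihood ratio of this mixture to $N(0,I)$.

Let $\alpha=\Pr(|\xi|\le1)$. Let $\xi_0,\xi_0'$ be independent copies of $\xi$ conditioned on this event, and let $R_0$ be the ratio for their mixture. For $s\le1$, convexity gives
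\[
\E_QR^{1+s}\le\alpha\,\E_QR_0^{1+s}+\E[e^{s|\xi|^2};|\xi|>1].
\]
Since $\E_QR_0=1$ and $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_QR_0^{1+s}\le\E_QR_0^2=\E e^{\langle\xi_0,\xi_0'\rangle}\le1+|\E\xi_0|^2+\E|\xi_0|^4 .
\]
Also $\alpha|\E\xi_0|^2\le\alpha|\E\xi_0|=|\E[\xi;|\xi|>1]|\le\E|\xi|^4$. Thus $\E_QR^{1+s}\le1+3\E[|\xi|^4e^{s|\xi|^2}]$.

The law of $S$ given $\omega$ is a Gaussian restricted to a convex set. It is log-concave, so $(\E|\xi|^8)^{1/2}\lesssim\E|\xi|^4$ by Borell's moment comparison \cite{borell}. Harg\'e's inequality \cite{harge} states that, after centering, such a restriction does not increase the expectation of any convex function. So $\E e^{2s|\xi|^2}\le C$ for a small fixed $s$, uniformly in $\omega$. Cauchy--Schwarz now gives $\E_QR^{1+s}\le1+C\E|\xi|^4$. Averaging over cells,
\[
D_{1+s}(P\|Q)\lesssim\E\big|S-\E[S\mid S^*]\big|^4\lesssim\sum_{x_j\in S}\Delta_j .
\]

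\emph{Smooth case.} Given $\omega$, let $Q$ be the product of the true conditional laws of $a$ and $b$. Its density is bounded below. It differs from the true density by $\Cov(f_a,f_b\mid\omega)$, where $f_a=p(a\mid S)$ and $f_b=p(b\mid S)$ are viewed as functions of $S$. Let $\bar f_a,\bar f_b$ be the same conditional densities computed from $\bar p=(\prod_{x_j\in S}T_j)p$. They are constant in $S$ on each cell. Hence
\[
D_2(P\|Q)\le\chi^2(P\|Q)\lesssim\|f_a-\bar f_a\|_4^4+\|f_b-\bar f_b\|_4^4\lesssim\|p-\bar p\|_4^4\lesssim\sum_{x_j\in S}\Delta_j .
\]

For the consequence, follow Chickering's sequence from $G_0$. Each edge $a\to b$ is added to an I-map, so $a\perp b\mid S$ for the current parents $S$ of $b$. Its penalty in \eqref{edge} is at least $\frac18k_ak_bk_S\ln n$, which dominates the last two terms of \eqref{spur}. The first term is zero if $S$ is empty. Otherwise $k_ak_bk_S\gtrsim K^3$, and the penalty dominates this term too.
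\end{proof}

\subsection{Gaussian Bins and Lower Bounds}
In this subsection the network is Gaussian. For a bin $B$, let $t_B$ be its distance from $0$, and put $\ell_B=\min\{|B|,1/(1+t_B)\}$. Let $\mu_B$ be its probability, and let $z_B$ and $v_B$ be its conditional mean and variance. The identity $\phi(t+u)=\phi(t)e^{-tu-u^2/2}$ gives
\begin{equation}\label{bin}
\mu_B\asymp\phi(t_B)\ell_B,\qquad v_B\asymp\ell_B^2,\qquad \E[(z-z_B)^4\mid B]\lesssim\ell_B^4,\qquad |z_B|\le t_B+C .
\end{equation}
We call $B$ \emph{$\eta$-fine} if $\phi(t_B)\ell_B^3\le\eta$.

\begin{lemma}\label{l:bins}
Let $\eta\to0$.
\begin{enumerate}
\item[(a)] If all bins of $x_j$ are $\eta$-fine, then $\Delta_j\lesssim\eta\,(\ln\frac1\eta)^{-1/4}$.
\item[(b)] Let $T^2\le2\ln\frac1\eta+O(1)$ and fix $R$. The widths of the $\eta$-fine bins with $t_B\le\rho T+R$ tend to zero uniformly.
\end{enumerate}
\end{lemma}
\begin{proof}
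(a) By \eqref{bin}, $\Delta_j\lesssim\sum_B\ell_B\cdot\phi(t_B)\ell_B^4$. Group the bins by the integer part of $t_B$. Since the bins are disjoint, $\sum\ell_B\le C$ in each group. Considering the cases $\phi(t_B)\ge\sqrt\eta$ and $\phi(t_B)<\sqrt\eta$ shows that $\ell_B\lesssim(\ln\frac1\eta)^{-1/2}$. We therefore have two bounds,
\[
\phi(t_B)\ell_B^4\lesssim\eta\,(\ln\tfrac1\eta)^{-1/2},\qquad
\phi(t_B)\ell_B^4\le\eta\min\big\{(\eta/\phi(t_B))^{1/3},\ \phi(t_B)/\eta\big\}.
\]
The minimum is at most one, and it decays at least geometrically on both sides of the group in which $\phi$ crosses $\eta$. Take the geometric mean of the two bounds and sum over groups.

(b) These bins have $\phi(t_B)\ge\eta^{\rho^2+o(1)}$. So $\ell_B\le\eta^{(1-\rho^2)/3+o(1)}<1/(1+t_B)$, and $|B|=\ell_B\to0$.
\end{proof}

Along a sequence of discretizations, we call a bin $B$ \emph{resolved} if $\ell_B\to0$ and, for each fixed $R$, the bins of all variables that meet $[-\rho t_B-R,\rho t_B+R]$ have widths tending to zero uniformly. In words, the other variables are finely binned where they are likely to lie given $B$.

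\begin{lemma}\label{l:lower}
W.h.p.\ the following hold, with constants that do not depend on the discretizations.
\begin{enumerate}
\item[(a)] Let $B$ be a resolved bin of $z$ with $\ell_B\ge1/n$. Let $z^+$ be the label of $z$ after $B$ is split at the grid point nearest $z_B$. If $b$ is adjacent to $z$ in $G_0$ and $W$ is any set of other variables, then for large $n$
\[
n\hat I(b^*;z^+\mid z^*,W^*)\ge cn\mu_B\ell_B^2-Ck_W\ln n .
\]
\item[(b)] If $(a,z,b)$ is a leak and $B$ is a resolved bin of $z$, then for large $n$
\[
n\hat I(a^*;b^*\mid z^*)\ge cn\mu_B\ell_B^4-C\ln n .
\]
\item[(c)] If $(a,z,b)$ is a leak, $\Pi$ is $\theta$-balanced and $k_z\le n^{1/5}$, then
\[
\hat I(a^*;b^*\mid z^*)\ge c_0k_z^{-4}.
\]
Here $c_0\in(0,1]$ depends only on $\theta$ and, locally uniformly, on the correlations of $z$ with $a$ and $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ and $V$ be events determined by the first and second arguments of $\hat I$. Take a collection of conditioning cells $\omega$, of total probability $\mu$ and empirical probability $\hat\mu$. For a law $M$, put $\Psi(M)=\sum_\omega M(\omega)\Cov_M(1_U,1_V\mid\omega)$. Data processing, Pinsker's inequality and Cauchy--Schwarz give
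\begin{equation}\label{pinsker}
\hat I\ge2\Psi(\hat P)^2/\hat\mu .
\end{equation}
Let $\kappa=\KL(\hat P\|P)$ on a table that records $1_U$, $1_V$ and these cells. The partial derivatives of $\Psi$ in the entries of the table are at most one in absolute value. Squared Hellinger distance is at most $\kappa$. Therefore $|\Psi(\hat P)-\Psi(P)|\le\sqrt\kappa(\sqrt\mu+\sqrt{\hat\mu})$ and $\sqrt{\hat\mu}\le\sqrt\mu+\sqrt\kappa$. If $36\kappa\mu\le\Psi(P)^2$, these give $\hat\mu\le2\mu$ and $|\Psi(\hat P)|\ge|\Psi(P)|/2$. So in all cases
\begin{equation}\label{psi}
\hat I\ge\frac{\Psi(P)^2}{4\mu}-9\kappa .
\end{equation}

(a) Write $(b,W)=\gamma z+Y$, where $Y\sim N(0,\Gamma)$ has density $f$ and is independent of $z$. Condition on $z\in B$. Put $u=z-z_B$ and $y=(b,W)-\gamma z_B=Y+\gamma u$. The entries of $\gamma$ are at most $\rho$ in absolute value and $B$ is resolved. So in the coordinates $y$, the bins meeting any bounded set shrink.

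Let $V$ be the upper part of $B$, and let $U=\{y_b>s\}$ for a cut $s\to0$. Let $\omega$ range over the cells of $(z,W)$ with $z\in B$. By \eqref{kl}, $n\kappa\lesssim k_W\ln n$. With $g(y)=\gamma^{\top}\Gamma^{-1}y$, Taylor's formula gives $f(y-\gamma u)=f(y)(1+ug(y))+O(u^2)$ in $L^1(dy)$. Hence
\begin{align*}
\Psi(P)/\mu_B&=\E\big[(1_U-P(U\mid\omega))(1_V-\E1_V)\big]\\
&=\E[u1_V]\int(1_U-P(U\mid\omega))\,gf\,dy+O(v_B).
\end{align*}
By \eqref{bin} and H\"older's inequality, $\E[u1_V]\ge\frac12\E|u|-n^{-3}\gtrsim\ell_B$. Since the cells shrink and $v_B\to0$, $P(U\mid\omega)$ tends pointwise to $\Pr(Y_b>0\mid Y_W=y_W)$. By dominated convergence, the integral tends to
\[
(\Gamma^{-1}\gamma)_b\ \E\,\Cov(1_{\{Y_b>0\}},Y_b\mid Y_W).
\]
The second factor is positive. The first is minus the $(z,b)$ entry of the precision matrix of $(z,b,W)$, which is nonzero by faithfulness. Thus $|\Psi(P)|\gtrsim\mu_B\ell_B$, and \eqref{psi} applies.

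(b) Let $U=\{a>s_a\}$ and $V=\{b>s_b\}$ for cuts $s_a,s_b$. The functions $\psi_a(z)=P(U\mid z)$ and $\psi_b(z)=P(V\mid z)$ are monotone. Since $a\perp b\mid z$, every bin $B$ of $z$ satisfies
\begin{equation}\label{cov}
\Cov(1_U,1_V\mid B)=\tfrac12\E\big[(\psi_a(z)-\psi_a(z'))(\psi_b(z)-\psi_b(z'))\big],
\end{equation}
where $z,z'$ are independent draws conditioned on $B$. The integrand has one sign, which is the same for all bins.

For the resolved bin, choose the cuts within distance one of the conditional means of $a$ and $b$ at $z=z_B$. Then $|\psi_a'|,|\psi_b'|\ge c$ on $[z_B-1,z_B+1]$. By \eqref{bin}, the covariance is at least $c(v_B-C\ell_B^4)\gtrsim\ell_B^2$ in absolute value. Apply \eqref{psi} to the single cell $B$, for which $n\kappa\lesssim\ln n$.

(c) Take $s_a,s_b$ to be the cuts given by balance, and use all bins of $z$. By \eqref{vc}, $|s_a|,|s_b|\le C_\theta$. So $|\psi_a'|,|\psi_b'|\ge c$ on $J=[-1,1]$, and \eqref{cov} gives $|\Psi(P)|\ge c\sum_B|B\cap J|^4/\mu_B$. Either some bin has $|B\cap J|\ge\frac12$, or the bins contained in $J$ have total length at least one. Since $\mu_B\le\min\{1,|B|\}$, in both cases $|\Psi(P)|\ge ck_z^{-2}$. This constant has the stated dependence.

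Put $f=P(U\mid z^*)$ and $g=P(V\mid z^*)$, and let $\hat f,\hat g$ be their empirical versions. Then
\[
\Psi(\hat P)=\E_{\hat P}[(1_U-f)(1_V-g)]-\E_{\hat P}[(\hat f-f)(\hat g-g)].
\]
Both $f$ and $g$ are monotone functions of $z$ with values in $[0,1]$. The first integrand therefore expands into four mixtures of indicators of boxes. By \eqref{vc}, the first term is within $4n^{-1/2}\ln n$ of $\Psi(P)$. By Pinsker's inequality and \eqref{kl}, the second is $O(k_z\ln n/n)$. Both errors are $o(k_z^{-2})$ for $k_z\le n^{1/5}$, and \eqref{pinsker} completes the proof.
\end{proof}

\section{Asymptotic Behavior: Discretizing Before Learning}
We first show that simple bins suffice when the number of parents is small.

\begin{theorem}\label{t:pos}
The metric $L_{BIC}$ recovers every regular network
\begin{enumerate}
\item[(a)] of in-degree at most five, using $k=\lceil n^{2/13}\rceil$ equal-width bins;
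\item[(b)] of in-degree at most three, using $k=\lceil(n/(\ln n\,\ln\ln n))^{1/4}\rceil$ equal-frequency bins.
\end{enumerate}
\end{theorem}
\begin{proof}
We consider two cases for a competing graph $G$.

First suppose that $G$ is not an I-map. By \eqref{fit} and Lemma~\ref{l:h}(a), $L_{BIC}(G,\Pi)\ge-\Lambda+cn$ for large $n$. Under both policies, the bins meeting any bounded set shrink. If each label is replaced by a point of its bin, the empirical law thus converges weakly to $p$. Mutual information is weakly lower semicontinuous, so $F(G_0,\Pi)\ge\Lambda-o(n)$. Also $\dim(G_0,\Pi)\ln n=o(n)$. Hence $G_0$ beats $G$.

Now suppose that $G$ is an I-map. By Lemma~\ref{l:upper}, it suffices to show that $n\Delta_j=o(k^3\ln n)$. In the smooth case the bins have width $O(1/k)$, so $\Delta_j\lesssim k^{-4}$, which is enough.

Consider Gaussian equal-width bins. W.h.p.\ the sample range has length $O(\sqrt{\ln n})$, and its complement has probability $O(\ln n/n)$. Therefore
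\begin{equation}\label{width}
\Delta_j\lesssim k^{-4}\ln^2n+n^{-1}\ln n .
\end{equation}
This suffices because $k^7\ge n^{14/13}$.

Gaussian equal-frequency bins have $\mu_B\asymp1/k$ by \eqref{vc}, so they are $(C/k)$-fine. Lemma~\ref{l:bins}(a) gives $n\Delta_j\lesssim nk^{-1}(\ln n)^{-1/4}=o(k^3\ln n)$.
\end{proof}

Neither limit can be raised. The next theorem holds for all the specified discretizations simultaneously, so it covers every rule for choosing among them.

\begin{theorem}\label{t:neg}
Let $\theta>0$ and $\lambda=\lambda_n\to\infty$. In each case below, w.h.p., for every specified $\Pi$, adding or deleting one edge of $G_0$ strictly decreases $L_\lambda$. In particular, no minimizer is equivalent to $G_0$.
\begin{enumerate}
\item[(a)] $G_0$ is a certain DAG with $18$ nodes and in-degree six, the Gaussian parameters lie in a nonempty open set depending only on $\theta$, and $\Pi$ is any $\theta$-balanced discretization.
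\item[(b)] The network is any Gaussian network with a leak and in-degree at least seven, $\lambda=o(n)$, and $\Pi$ is $\theta$-balanced with the same number $k$ of bins for all variables.
\item[(c)] The network is any Gaussian network with a leak and in-degree at least four, $\lambda=o(n)$, and $\Pi$ has $k\ge2$ equal-frequency bins.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that no single edge change helps. We derive two opposing inequalities. Let $u\to y$ be an edge of $G_0$, and let $S$ be the other parents of $y$. Balance gives $k_u,k_y\ge2$. By \eqref{edge} and Lemma~\ref{l:crude},
\[
\tfrac14\lambda k_uk_yk_S\le n\hat I(u^*;y^*,S^*)\le nI(u;y,S)+o(n)+o(\lambda)k_uk_yk_S .
\]
Thus keeping a true edge requires
\begin{equation}\label{keep}
\lambda k_uk_yk_S\le5n\big(I(u;y,S)+o(1)\big).
\end{equation}
By \eqref{edge} and Lemma~\ref{l:lower}(c), rejecting the false edge of a leak $(a,z,b)$ requires
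\begin{equation}\label{reject}
\lambda k_ak_bk_z^5\ge c_0n .
\end{equation}
When $k_z>n^{1/5}$ the lemma does not apply, but then \eqref{reject} is trivially true.

(a) For $j\in\mathbb Z_6$, let $z_j,e_j,e_j'$ be independent standard normal variables, and set
\[
b_j=z_j+e_j,\qquad y_j=\sum_{l\ne j}z_l+\varepsilon b_j+e_j' .
\]
The nodes are the $z_j$, $b_j$ and $y_j$. Each triple $(y_{j+1},z_j,b_j)$ is a leak. Its correlations have limits in $(0,1)$ as $\varepsilon\to0$, so one constant $c_0$ serves for all small $\varepsilon$. With $S_j=\{z_l:l\ne j\}$, we have $I_j:=I(b_j;y_j,S_j)=\frac12\ln(1+2\varepsilon^2)$. Fix $\varepsilon>0$ with $5I_j<c_0$. This strict inequality persists on an open neighbourhood of the parameters.

Multiply \eqref{reject} over the six leaks, and \eqref{keep} over the six edges $b_j\to y_j$. Each $z_l$ belongs to exactly five of the sets $S_j$, so the two products coincide:
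\[
(c_0n)^6\le\prod_j\lambda k_{y_{j+1}}k_{b_j}k_{z_j}^5=\prod_j\lambda k_{y_j}k_{b_j}k_{S_j}\le\prod_j5n(I_j+o(1)).
\]
This is impossible for large $n$.

(b) Here \eqref{keep} and \eqref{reject} give $\lambda k^8\lesssim n\lesssim\lambda k^7$. So $k$ is bounded and $n\lesssim\lambda$, a contradiction.

(c) Now $\lambda k^5\lesssim n\lesssim\lambda k^7$, so $k\to\infty$ and $k\le n^{1/5}$. By \eqref{vc}, all bins have probability of order $1/k$ and are $(C/k)$-fine. The rightmost bin $B$ of $z$ has $t_B\to\infty$ and $t_B^2\le2\ln k+O(1)$. It is resolved by Lemma~\ref{l:bins}(b), and $\ell_B\gtrsim(\ln k)^{-1/2}$. By Lemma~\ref{l:lower}(b), the false edge gains at least $cn/(k\ln^2k)\gtrsim\lambda k^4/\ln^2k$. This exceeds its penalty, which is at most $\lambda k^3$.
\end{proof}

\section{Asymptotic Behavior: Discretizing While Learning}
The bins chosen by the Friedman--Goldszmidt metric have no closed form. We extract what we need from their optimality.

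\begin{theorem}\label{t:fg}
Consider a regular network without isolated nodes.
\begin{enumerate}
\item[(a)] If its in-degree is at most three, then w.h.p.\ every minimizer $(\hat G,\hat\Pi)$ of $L_{FG}$ has $\hat G$ equivalent to $G_0$.
\item[(b)] Suppose that it is Gaussian, has in-degree $d\ge4$, and contains a leak each of whose nodes lies in a family of size $d+1$. Then w.h.p.\ no minimizer has $\hat G$ equivalent to $G_0$.
\end{enumerate}
\end{theorem}

Part (b) already applies to five variables. Take $a\leftarrow z\to b$, a further root $w$, and a node $y$ with parents $a,z,b,w$. The metric is inconsistent for every faithful Gaussian distribution on this graph.

\begin{proof}
In part (a), set $d=3$. In both parts put $K=(n/\ln n)^{1/(d+3)}$, so that
\[
nK^{-2}=K^{d+1}\ln n,\qquad nK^{-3}=K^d\ln n .
\]
Fix $\delta>0$. We prove the conclusions with probability at least $1-\delta-o(1)$, allowing the constants to depend on $\delta$. Since $L_{FG}$ depends only on ranks, in the smooth case we may assume uniform marginals.

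\medskip\noindent\emph{Step 1: the number of bins.}
Choose a nonrandom $\Pi_0$ with $\lceil K\rceil$ bins per variable and mean squared quantization error $O(K^{-2})$. This is possible for any law with a finite third moment \cite{graf}. Let $q_0=q_{G_0,\Pi_0}$. Then
\[
\KL(p\|q_0)=\sum_i\big[I(x_i;\pi_i)-I(x_i^*;\pi_i^*)\big]\le\sum_i\big[I(x_i;\pi_i\mid\pi_i^*)+I(x_i;\pi_i\mid x_i^*)\big]\lesssim K^{-2}.
\]
For the last bound, compare each conditional density with its value at the centroid of the conditioning cell. In a regular network their divergence is at most a constant times the squared distance between the conditioning points.

The variable $Z=\sum_t\ln(p/q_0)(x^t)$ has $\E e^{-Z}=1$, so $\E Z_+\le n\KL(p\|q_0)+1$. Hence $Z\lesssim nK^{-2}$ with probability at least $1-\delta$. By \eqref{ident} and \eqref{agr},
\begin{equation}\label{ref}
L_{FG}(\hat G,\hat\Pi)\le L_{FG}(G_0,\Pi_0)\le-\Lambda+CK^{d+1}\ln n .
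\end{equation}

From now on, $F$, $\dim$, $\sigma$, $h$ and $k_i$ refer to the minimizer. Lemma~\ref{l:crude} gives $F\le\Lambda+o(n)+o(\ln n)\dim$. With \eqref{ref}, this gives $\dim=o(n/\ln n)$. Since $\sigma\le\dim+m$, also $\sigma\ln n=o(n)$. Now \eqref{fit} and \eqref{ref} give
\begin{equation}\label{main}
nh^2+\tfrac14(\ln n)\dim\lesssim K^{d+1}\ln n+\sigma\ln n=o(n).
\end{equation}
Thus $h\to0$. By Lemma~\ref{l:h}, $\hat G$ is an I-map and every $k_j\to\infty$. By faithfulness, $\hat G$ contains all adjacencies of $G_0$. So each $x_j$ has a neighbour $x_i$ in $\hat G$, and $\dim\ge(k_i-1)(k_j-1)$. It follows that $\sigma=o(\dim)$, and the term $\sigma\ln n$ in \eqref{main} can be absorbed on the left. Using Lemma~\ref{l:h}(b) again,
\begin{equation}\label{sizes}
h\lesssim1/K,\qquad\dim\lesssim K^{d+1},\qquad k_j\gtrsim K\ \text{ for all }j .
\end{equation}
In the Gaussian case, the same lemma shows that the bins meeting any bounded set shrink. In particular, $\max_B\ell_B\to0$.

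\medskip\noindent\emph{Step 2: the shape of the bins in the Gaussian case.}
We claim that all bins are $\eta$-fine for $\eta=AK^{-3}$, if $A$ is a large constant. Suppose not. Among the bins of all variables that are not $\eta$-fine, let $B$ have the smallest $t_B$, and let $z$ be its variable.

The bin $B$ is resolved. Indeed, $\phi(t_B)>\eta$ gives $t_B^2\le2\ln\frac1\eta$. Consider any bin $B'$ with $t_{B'}\le\rho t_B+R$. If $t_{B'}<t_B$, then $B'$ is $\eta$-fine, and Lemma~\ref{l:bins}(b) applies. Otherwise $t_{B'}\le R/(1-\rho)$, and $B'$ shrinks by Step 1.

Since $\ell_B^3>\eta$, we may split $B$ as in Lemma~\ref{l:lower}(a). By \eqref{sizes}, the dimension grows by at most $\dim/(k_z-1)\lesssim K^d$. So the total penalty grows by $O(K^d\ln n)$.

No term of $F$ decreases when a bin is split. Let $b$ be a neighbour of $z$ in $G_0$. If $z\to b$ in $\hat G$, let $W$ be the other parents of $b$. If $b\to z$, let $W$ be empty. In both cases $k_W\lesssim K^d$, and one term of $F$ increases by at least
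\[
n\hat I(b^*;z^+\mid z^*,W^*)\ge cn\phi(t_B)\ell_B^3-CK^d\ln n\ge(cA-C)K^d\ln n .
\]
The constants do not depend on $A$. For large $A$ the gain is positive, so neither new bin is empty, and the gain exceeds the added penalty. This contradicts minimality and proves the claim. Lemma~\ref{l:bins}(a) now gives $\Delta_j=o(K^{-3})$.

\medskip\noindent\emph{Step 3: the same bound in the smooth case.}
The density $q_{\hat G,\hat\Pi}$ is uniformly bounded and constant on cells. Put $u=p-T_jp$. Since $T_j$ is an orthogonal projection that fixes $q_{\hat G,\hat\Pi}$,
\[
\|u\|_2\le\|p-q_{\hat G,\hat\Pi}\|_2\lesssim h\lesssim1/K .
\]
Consider $\Phi=\int_0^1u^2dx_j$ as a function of the other $m-1$ variables. Its derivatives of each order are bounded independently of $\hat\Pi$, and $\|\Phi\|_1\lesssim K^{-2}$. The Gagliardo--Nirenberg inequality \cite{nirenberg} states that $\|\Phi\|_\infty\le C_r\|\Phi\|_1^{\beta}\|\Phi\|_{C^r}^{1-\beta}$ with $\beta=r/(r+m-1)$. Taking $r$ large gives $\|\Phi\|_\infty\lesssim K^{-9/5}$.

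On each bin of $x_j$, the function $u$ is Lipschitz in $x_j$ and has mean zero, so it vanishes somewhere in the bin. Hence $|u|^3\lesssim\Phi$ pointwise. Therefore
\[
\Delta_j\le\|u\|_\infty^2\|u\|_2^2\lesssim K^{-6/5}K^{-2}=o(K^{-3}).
\]

\medskip\noindent\emph{Step 4: proof of (a).}
For $d=3$, Steps 2 and 3 give $n\Delta_j=o(K^3\ln n)$. If the I-map $\hat G$ were not equivalent to $G_0$, then \eqref{sizes} and Lemma~\ref{l:upper} would give $L_{FG}(G_0,\hat\Pi)<L_{FG}(\hat G,\hat\Pi)$.

\medskip\noindent\emph{Step 5: proof of (b).}
Suppose that $\hat G$ is equivalent to $G_0$. Then $(G_0,\hat\Pi)$ is also a minimizer. Let $(a,z,b)$ be the leak. Each of its nodes lies in a family of size $d+1$, so \eqref{sizes} gives $k_a,k_z,k_b\asymp K$.

Merge the two rightmost bins of $z$. Their union is a half-line $[t,\infty)$, and $t>0$ by Step 1. Let it contain $n'$ observations. The merge lowers $F$ by at most $mn'\ln2$. It lowers the penalty by at least $cK^d\ln n$, because $z$ lies in a family of size $d+1$. By minimality, $n'\gtrsim nK^{-3}$. Since $K^{-3}\ge n^{-3/7}$, \eqref{vc} shows that the half-line has probability $\mu\gtrsim K^{-3}$.

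One of the two bins, say $B$, has $\mu_B\ge\mu/2$. Then $\phi(t_B)\gtrsim\eta$, so $B$ is resolved by Step 2 and Lemma~\ref{l:bins}(b). Also $t\le t_B\lesssim\sqrt{\ln n}$, and \eqref{bin} gives
\[
\ell_B\asymp\frac{\mu_B}{\phi(t_B)}\gtrsim\frac{\mu}{\phi(t)}\asymp\frac1{1+t}\gtrsim(\ln n)^{-1/2}.
\]
By Lemma~\ref{l:lower}(b), adding $a\to b$ to $G_0$ raises $F$ by at least $cnK^{-3}/\ln^2n=cK^d/\ln n$. It raises the penalty by $O(K^3\ln n)$. Since $d\ge4$, this contradicts minimality.
\end{proof}

\section{Other Scoring Metrics}
The obstruction is not peculiar to counting parameters. Suppose that all variables have $k\le n$ bins. Call a metric a \emph{table code} if it sums, over all nodes and all cells of their parents, a code length $-\ln Q$ for the node's labels in that cell. We require the probability distribution $Q$ to be invariant under renaming the labels. We also require $-\ln Q$ to exceed the multinomial maximum likelihood code length by an amount in $[0,Ck\ln n]$. The K2 metric \cite{cooper}, BDeu with fixed equivalent sample size \cite{heckerman}, and fNML \cite{fnml} are table codes.

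\begin{theorem}\label{t:other}
Use $k$ equal-width bins.
\begin{enumerate}
\item[(a)] Consider a table code and a Gaussian network with a leak and in-degree at least seven. W.h.p., for every $k$ with $\sqrt{\ln n}\le k\le n/\ln n$, some DAG not equivalent to $G_0$ has a shorter code than $G_0$.
\item[(b)] With $k=\lceil\ln n\rceil$, the decomposable and score-equivalent metric $-F(G,\Pi)+|G|\,n/\ln n$ recovers every regular network.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that $k\le n^{2/15}$. By Lemma~\ref{l:lower}(c), the false edge of the leak shortens the code by at least $c_0nk^{-4}-Ck^3\ln n>0$.

Suppose that $k>n^{2/15}$, and let $y$ have at least seven parents. Within the sample range the bins have width $w\asymp\sqrt{\ln n}/k$. The expected number of pairs of observations within $Cn^{-2/15}\sqrt{\ln n}$ of each other in eight given coordinates is $O(n^{14/15}\ln^4n)$. So w.h.p.\ all but $o(n/\ln n)$ observations are alone in their cell of the family of $y$.

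By symmetry, a sequence with $j$ distinct labels has probability at most $(k-j)!/k!\le(e/k)^j$. The code for $y$ therefore has length at least $n(\ln k-1)-o(n)$. Without parents, its length would be at most
\[
n\hat H(y^*)+Ck\ln n\le n\big(\ln(1/w)+C\big)\le n\big(\ln k-\tfrac12\ln\ln n+C\big).
\]
The entropy bound follows by comparison with a two-sided geometric law, since the sample mean of $|y|$ is bounded. So deleting the parents of $y$ shortens the code.

(b) The bins meeting any bounded set shrink, and the penalty is $o(n)$. Graphs that are not I-maps are excluded as in Theorem~\ref{t:pos}. By \eqref{spur} and \eqref{width}, each edge in Chickering's sequence gains $O(n/\ln^2n)$, while it costs $n/\ln n$.
\end{proof}

\section{Conclusion}
We have determined when discretization followed by BIC or MDL scoring recovers a Gaussian network. The limit is five parents for the best balanced policy. It is three for equal-frequency bins and for the Friedman--Goldszmidt metric. Within these limits, the same methods are consistent for all smooth networks. Beyond them, there are networks on which more data do not help, which gives a precise reason to prefer metrics that score continuous data directly, as advocated in \cite{ag}. Theorem~\ref{t:other}(b) locates the cause in the exponential penalty, although the linear penalty used there is too heavy to be recommended in practice.

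Our results are asymptotic, and Theorem~\ref{t:fg} concerns global minimizers. We have not treated unbalanced policies, or isolated nodes under the Friedman--Goldszmidt metric. For K2, BDeu and fNML we have shown a failure at seven parents, but we have not found the exact limits.

\begin{thebibliography}{99}
\small
\bibitem{agrawal} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{ag} B. Alipourfard and J. X. Gao. Renormalized normalized maximum likelihood and three-part code criteria for learning Gaussian networks. arXiv:1810.08749, 2018.
\bibitem{aragam} B. Aragam. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228, 2024.
\bibitem{borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem{chen} Y.-C. Chen, T. A. Wheeler and M. J. Kochenderfer. Learning discrete Bayesian networks from continuous data. \emph{J. Artif. Intell. Res.} 59, 2017.
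\bibitem{chickering} D. M. Chickering. Optimal structure identification with greedy search. \emph{J. Mach. Learn. Res.} 3, 2002.
\bibitem{cochran} W. G. Cochran. The effectiveness of adjustment by subclassification in removing bias in observational studies. \emph{Biometrics} 24, 1968.
\bibitem{cooper} G. F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. \emph{Mach. Learn.} 9, 1992.
\bibitem{fg} N. Friedman and M. Goldszmidt. Discretizing continuous attributes while learning Bayesian networks. \emph{ICML}, 1996.
\bibitem{graf} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{harge} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 2004.
\bibitem{haughton} D. Haughton. On the choice of a model to fit data from an exponential family. \emph{Ann. Statist.} 16, 1988.
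\bibitem{heckerman} D. Heckerman, D. Geiger and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. \emph{Mach. Learn.} 20, 1995.
\bibitem{monti} S. Monti and G. F. Cooper. A multivariate discretization method for learning Bayesian networks from mixed data. \emph{UAI}, 1998.
\bibitem{neykov} M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. \emph{Ann. Statist.} 49, 2021.
\bibitem{nirenberg} L. Nirenberg. On elliptic partial differential equations. \emph{Ann. Scuola Norm. Sup. Pisa} 13, 1959.
\bibitem{nojavan} F. Nojavan, S. S. Qian and C. A. Stow. Comparative analysis of discretization methods in Bayesian networks. \emph{Environ. Model. Softw.} 87, 2017.
\bibitem{ou} X. Ou and R. Nabi. Coarsening bias from variable discretization in causal functionals. arXiv:2602.22083, 2026.
\bibitem{fnml} T. Silander, T. Roos, P. Kontkanen and P. Myllym\"aki. Factorized normalized maximum likelihood criterion for learning Bayesian network structures. \emph{PGM}, 2008.
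\bibitem{sgs} P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2000.
\bibitem{suzuki} J. Suzuki. Consistency of learning Bayesian network structures with continuous variables: an information theoretic approach. \emph{Entropy} 17, 2015.
\end{thebibliography}
\end{document}
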